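# ALTERNATING PROJECTIONS AND PROXIMAL POINT ITERATIONS ON CLASSICAL CONES: A THRESHOLD AT ORDER ONE

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Call a closed convex cone a *Hundal cone* if alternating projections between it and some hyperplane that meets it can fail to converge in norm. Equivalently, the Proximal Point Algorithm with bounded parameters, applied to a linear functional on the cone, can converge weakly but not in norm. For a nonzero scalar linear differential operator $T$ with constant coefficients on a smooth bounded domain, we prove that $\{u\in L^2: Tu\ge 0\}$ is a Hundal cone if and only if $T$ has order at least two. For the $r$-monotone sequences in $\ell_2$, and for the positive cone of $H^{-r}(\mathbb R^d)$, where $r\ge0$ is real, the exact condition is $r>1$. An explicit counterexample to norm convergence consists of the cone of convex sequences and the hyperplane $\sum_{i\ge0}2^{-i}x(i)=2x(1)$.

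## 1. INTRODUCTION

Let $X$ be a real Hilbert space, let $K\subseteq X$ be a nonempty closed convex cone, and let $g\in X$. The Proximal Point Algorithm for minimizing $\langle g,\cdot\rangle$ over $K$, with starting point $x_0\in K$ and positive parameters $(\alpha_n)_{n\in\mathbb N}$, reads

$$(1.1)\qquad (\forall n\in\mathbb N)\quad x_{n+1}=P_K(x_n-\alpha_n g).$$

Bauschke, Burke, Deutsch, Hundal, and Vanderwerff [3] studied this iteration under the name *Support Point Algorithm*. They observed that Hundal's sequence [10] of alternating projections

$$(1.2)\qquad (\forall n\in\mathbb N)\quad x_{n+1}=P_KP_Hx_n$$

between a cone $K$ and a hyperplane $H$ is of the form (1.1). Since it converges weakly but not in norm, this gave a simpler substitute for Güler's counterexample [9], which goes back to a construction of Baillon [1]. We call $K$ a *Hundal cone* if (1.2) fails to converge in norm for some starting point and some closed hyperplane $H$ that meets $K$.

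These examples show that the weak convergence theorems of Bregman [7] and of Brézis and Lions [8] cannot be improved in general. They do not say whether the failure occurs for constraints that one meets in practice. Hundal's cone and its variants [4, 13] are built for the purpose, and so are the much simpler cones generated by Gaussian curves that Bauschke and Tung [5] found recently. On the positive side, Bauschke and Borwein [2, Theorem 5.3] proved that the positive cone of a Hilbert lattice is not a Hundal cone. Borwein, Sims, and Tam [6] pursued the question of which conditions secure norm convergence in realistic problems.

*We decide the question for the classical cones defined by the sign of a derivative or of a difference. The answer depends only on the order.*

- Let $T$ be a scalar linear differential operator with smooth coefficients on a domain that has a smooth noncharacteristic boundary point. Then $\{u\in L^2:Tu\ge0\}$ is a Hundal cone if and only if $T$ has order at least two (Theorem 5.2). The convex functions on any bounded convex domain also form a Hundal cone (Theorem 5.1).
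- For real $r\ge0$, the cone of $r$-monotone sequences in $\ell_2$ and the positive cone of $H^{-r}(\mathbb R^d)$ are Hundal cones if and only if $r>1$. The completely monotone sequences form a Hundal cone as well (Theorems 4.2 and 4.4).
- For the cone of convex sequences, one explicit hyperplane makes (1.2) fail from every nonzero point of the cone (Theorem 4.3).

Our positive results hold for arbitrary parameters in (1.1), provided that a minimizer exists. Our negative results hold for (1.2), and for (1.1) with every bounded nonsummable parameter sequence.

The idea of moving along a weakly null curve through small angles comes from the earlier examples, notably [10, 5]. There the cone is chosen so that the projections can be followed step by step. Here the cone is prescribed, and we instead compare the iterates with sequences that need only satisfy linear inequalities.

Section 2 develops this comparison into a necessary and sufficient condition for norm convergence. Section 3 extends the theorem of Bauschke and Borwein to a larger class of cones. Sequences and measures are treated in Section 4, and differential inequalities in Section 5.

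We write $\mathbb N=\{0,1,2,\dots\}$ and $L^\oplus=\{g\in X:\langle g,x\rangle\ge0\text{ for all }x\in L\}$. An *exposed face* of $K$ is a set $K\cap g^\perp$ with $g\in K^\oplus$. The projection $p=P_Kz$ is characterized by

$$(1.3)\qquad p\in K,\qquad p-z\in K^\oplus,\qquad \langle p-z,p\rangle=0.$$

## 2. A CRITERION FOR NORM CONVERGENCE

**Fact 2.1** ([3, Theorem 2.5])**.** *Let $g\ne0$ and let $(x_n)$ be generated by (1.1). If $\sum\alpha_n<+\infty$, then $(x_n)$ converges in norm. If $\sum\alpha_n=+\infty$, then either $g\in K^\oplus$ and $(x_n)$ converges weakly to a point of $K\cap g^\perp$, or $g\notin K^\oplus$ and $\|x_n\|\to+\infty$.*

**Definition 2.2** (runs)**.** Let $g\in K^\oplus$. A *run* for $(K,g)$ is a sequence satisfying (1.1), with $x_0\in K$ and bounded parameters $\alpha_n\ge0$, such that $\langle g,x_n\rangle\to0$.

Steps with $\alpha_n=0$ do not move the iterate. Fact 2.1 therefore shows that every run converges weakly to a point of $K\cap g^\perp$, and that bounded nonsummable parameters always produce a run.

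If $g\neq0$, $H=g^\perp$, and $x_0\in K$, then (1.2) also produces a run. Its parameters are $\alpha_n=\langle g,x_n\rangle/\|g\|^2\le\|x_0\|/\|g\|$, and $\langle g,x_n\rangle\to0$ whether or not they are summable.

Given a run, put $\sigma_n=\sum_{k<n}\alpha_k$. For $t\ge0$, let $x(t)=x_n$, where $n$ is the least index with $\sigma_n\ge t$. If there is no such index, let $x(t)$ be the norm limit of the run. Set $e(t)=\langle g,x(t)\rangle$.

**Proposition 2.3.** *Consider a run whose parameters are at most $A>0$. Then:*

(i) *The functions $\|x(\cdot)\|$ and $e$ are nonincreasing, and $\int_0^\infty e\le\|x_0\|^2/2$.*

(ii) *If $0\le s\le t$ and $t\ge A$, then $x(t)-x(s)+2tg\in K^\oplus$.*

*Proof.* By (1.3),

$$(2.1)\qquad \nu_n:=x_{n+1}-x_n+\alpha_ng\in K^\oplus\quad\text{and}\quad\langle\nu_n,x_{n+1}\rangle=0.$$

(i): The inequality $\langle\nu_n,x_n-x_{n+1}\rangle\ge0$ gives $\alpha_n\langle g,x_n-x_{n+1}\rangle\ge\|x_n-x_{n+1}\|^2$, so $e$ is nonincreasing. The other assertions follow from

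$$0\le\alpha_n\langle g,x_{n+1}\rangle=\langle x_n-x_{n+1},x_{n+1}\rangle\le\tfrac12\big(\|x_n\|^2-\|x_{n+1}\|^2\big).$$

(ii): Sum the inclusions in (2.1), passing to the limit if necessary. The parameters involved add up to at most $t+A\le2t$, and $g\in K^\oplus$. $\square$

**Definition 2.4** (test sequences)**.** Let $g\in K^\oplus$. A bounded sequence $(v_j)$ in $K$ is a *test sequence* for $(K,g)$ if there are numbers $t_j>0$ and $\eta_j\ge0$ such that $t_{j+1}\ge\frac32t_j$,

$$(2.2)\qquad(\forall j\in\mathbb N)(\forall x\in K)\quad\langle v_{j+1}-v_j+t_jg,x\rangle\ge-\eta_j\|x\|,$$

and the sums $R_j=\sum_{i\ge j}t_i\langle g,v_i\rangle$ and $N_j=\sum_{i\ge j}\eta_i$ are finite.

**Lemma 2.5** (comparison)**.** *Suppose a run with parameters at most $A>0$ converges in norm to $\bar x$. Let $\bar v$ be a weak cluster point of a test sequence $(v_j)$. If $t_j\ge A$ and $M\ge1$, then*

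$$(2.3)\qquad\langle x_0,v_j\rangle\le\langle\bar x,\bar v\rangle+2MR_j+\frac3M\int_{2t_j/3}^\infty e+\|x_0\|N_j.$$

*Proof.* Put $y_{j-1}=x_0$ and $y_i=x(Mt_i)$ for $i\ge j$. Proposition 2.3 and (2.2) give

$$\langle y_i-y_{i-1},v_i\rangle\ge-2Mt_i\langle g,v_i\rangle,\qquad\langle y_i,v_{i+1}-v_i\rangle\ge-t_ie(Mt_i)-\eta_i\|x_0\|.$$

The left sides add up to $\langle y_i,v_{i+1}\rangle-\langle y_{i-1},v_i\rangle$. The intervals $]\frac23Mt_i,Mt_i]$ are disjoint and $e$ is nonincreasing, so

$$\sum_{i\ge j}t_ie(Mt_i)\le\frac3M\int_{2t_j/3}^\infty e.$$

Sum over $j\le i\le k$, and let $k\to\infty$ along a subsequence for which $v_{k+1}\rightharpoonup\bar v$. Since $y_k\to\bar x$ in norm, (2.3) follows. $\square$

**Theorem 2.6** (criterion)**.** *For $g\in K^\oplus\smallsetminus\{0\}$, the following are equivalent:*

(a) *With $H=g^\perp$, the iteration (1.2) converges in norm for every $x_0\in K$.*

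(b) *For some bounded nonsummable parameter sequence, (1.1) converges in norm for every $x_0\in K$.*

(c) *Every run for $(K,g)$ converges in norm.*

(d) *Every test sequence for $(K,g)$ is relatively compact in norm.*

*Proof.* Clearly (c) implies (a) and (b).

Assume (a) or (b), and let $\bar v$ be a weak cluster point of a test sequence $(v_j)$. Start the corresponding iteration at $x_0=v_j$. Its parameters are bounded independently of $j$, and its limit has norm at most $\|v_j\|$. For large $j$, Lemma 2.5 gives

$$\|v_j\|^2\le\|v_j\|\|\bar v\|+2MR_j+\frac{3\|v_j\|^2}{2M}+\|v_j\|N_j.$$

Letting $j\to\infty$ and then $M\to\infty$, we obtain $\limsup\|v_j\|\le\|\bar v\|$. Hence every weakly convergent subsequence of $(v_j)$ converges in norm, and (d) holds.

Assume (d), and consider a run with nonsummable parameters bounded by $A$; the summable case is covered by Fact 2.1. By Proposition 2.3, $v_j=x(2^jA)$ is a test sequence with $t_j=2^{j+2}A$ and $\eta_j=0$. Thus a subsequence of $(x_n)$ converges in norm to the weak limit $\bar x$. Since $(\|x_n\|)$ is monotone, $\|x_n\|\to\|\bar x\|$, and so $x_n\to\bar x$. $\square$

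If these conditions fail, we call $g$ a *Hundal functional* for $K$. It is *strict* if $K\cap g^\perp=\{0\}$ and no run with $x_0\ne0$ converges in norm.

**Corollary 2.7.** *$K$ is a Hundal cone if and only if it has a Hundal functional.*

*Proof.* Sufficiency is the failure of (a). Conversely, suppose (1.2) does not converge in norm, where $H=\{x:\langle g,x\rangle=b\}$ meets $K$ and $\|g\|=1$. After dropping the first term and changing the signs of $g$ and $b$ if necessary, we have $x_0\in K$ and $\langle g,x_0\rangle\ge b$.

Then (1.1) holds with $\alpha_n=\langle g,x_n\rangle-b$. From $\|x_{n+1}-x_n\|\le|\alpha_n|$ we obtain $\alpha_n\ge0$ by induction. The sequence $(x_n)$ is bounded, so Fact 2.1 gives $g\in K^\oplus$ and $\langle g,x_n\rangle\to0$. Thus $(x_n)$ is a run, and (c) fails. $\square$

The next result produces Hundal functionals from the faces of $K$.

**Theorem 2.8.** *Let $F_0\supseteq F_1\supseteq\cdots$ be exposed faces of $K$, and let $w_j\in F_j$ converge to $0$ weakly but not in norm. Suppose that*

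$$(2.4)\qquad(\forall j\in\mathbb N)(\forall x\in F_j)\quad\langle w_{j+1}-\theta_jw_j,x\rangle\ge-\delta_j\|x\|,$$

*where $0<\theta_j\le1$, $\delta_j\ge0$, and $\sum_j(1-\theta_j+\delta_j)<+\infty$. Then:*

(i) *$K$ has a Hundal functional $g$ with $K\cap g^\perp=\bigcap_jF_j$.*

(ii) *If, in addition, all $\delta_j$ vanish, $\bigcap_jF_j=\{0\}$, and $2^j\langle x,w_j\rangle\to+\infty$ for each $x\in K\smallsetminus\{0\}$, then $g$ can be taken strict.*

*Proof.* Write $F_j=K\cap g_j^\perp$ with $g_j\in K^\oplus$, and set

$$(2.5)\qquad v_j=\Big(\prod_{i\ge j}\theta_i\Big)w_j.$$

The products are positive and increase to $1$. Hence $\langle v_{j+1}-v_j,x\rangle\ge-\delta_j\|x\|$ on $F_j$.

Claim 1: For each $j$ and all sufficiently large $t$,

$$(\forall x\in K)\quad\langle v_{j+1}-v_j+tg_j,x\rangle\ge-(\delta_j+4^{-j})\|x\|.$$

Otherwise, unit vectors in $K$ violate this inequality for a sequence of values $t\to+\infty$. Their inner products with $g_j$ tend to $0$. A weak cluster point $x$ therefore lies in $F_j$, has norm at most $1$, and satisfies $\langle v_{j+1}-v_j,x\rangle\le-\delta_j-4^{-j}$. This is impossible.

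Claim 2: $(v_j)$ is a test sequence for some $g\in K^\oplus$ with $K\cap g^\perp=\bigcap_jF_j$.

Put $t_{-1}=1$. Given $t_{j-1}$, choose $\varepsilon_j>0$ with $\varepsilon_j\|g_j\|\le4^{-j}/t_{j-1}$. Then choose $t_j\ge2t_{j-1}$ so that Claim 1 holds with $t=\varepsilon_jt_j$. Let $g=\sum_j\varepsilon_jg_j$. This functional exposes $\bigcap_jF_j$, and (2.2) holds with $\eta_j=\delta_j+4^{-j}$. Since $\langle g_i,v_j\rangle=0$ for $i\le j$,

$$t_j\langle g,v_j\rangle\le\|v_j\|\sum_{i>j}4^{-i}=O(4^{-j}).$$

This verifies Claim 2.

(i): If $g$ were $0$, then Lemma 2.5, applied to the constant run at $v_j$, would give $\|v_j\|\le N_j\to0$. So $g\ne0$, and $(v_j)$ violates Theorem 2.6(d).

(ii): If a run converges in norm, then (2.3) with $\bar v=0$ and $M=2^j$ shows that $2^j\langle x_0,v_j\rangle$ is bounded above. Hence $x_0=0$. $\square$

## 3. CONES ON WHICH THE CONVERGENCE IS IN NORM

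**Definition 3.1** (Markov cones)**.** A convex cone $L\subseteq X$ containing $0$, not necessarily closed, is a *Markov cone* if for all $q,y\in L$ there exists $h\in L$ such that

$$q-h\in L,\qquad y-h\in L,\qquad\langle q-h,y-h\rangle\le0.$$

The positive cone of a Hilbert lattice is a Markov cone, with $h=q\wedge y$. The following lemma is an abstract form of the least supersolution property in the obstacle problem [12, Chapter II].

**Lemma 3.2.** *Let $L$ be a Markov cone and $z\in X$. If $y\in\overline L$ and $y-z\in L^\oplus$, then $y-P_{\overline L}z\in\overline L$.*

*Proof.* Put $q=P_{\overline L}z$ and take $q_k,y_k\in L$ with $q_k\to q$ and $y_k\to y$. Choose $h_k$ as in Definition 3.1 and let $p_k=q_k-h_k$. Then $\|p_k\|^2\le\langle p_k,q_k-y_k\rangle$, so $(p_k)$ is bounded. Since $y-z$ and $q-z$ belong to $L^\oplus$,

$$\langle p_k,q-y\rangle\le\langle p_k,q-z\rangle\le\langle q_k,q-z\rangle\to0.$$

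Hence $p_k\to0$, and $y-q=\lim_k(y_k-h_k)\in\overline L$. $\square$

**Theorem 3.3.** *Let $L$ be a Markov cone, and let $K$ be either $\overline L$ or $L^\oplus$. Then (1.1) converges in norm for every $g\in K^\oplus$, every $x_0\in K$, and all positive parameters. In particular, $K$ is not a Hundal cone.*

*If $K=L^\oplus$ and $\sum\alpha_n=+\infty$, then the limit is $P_{K\cap g^\perp}x_0$.*

*Proof.* By Fact 2.1, we may assume that $\sigma_n=\sum_{k<n}\alpha_k\to+\infty$ and $x_n\rightharpoonup\bar x\in K\cap g^\perp$.

Case 1: $K=\overline L$. Lemma 3.2, with $y=x_n$ and $z=x_n-\alpha_ng$, gives $x_n-x_{n+1}\in K$. For the vectors in (2.1) and $k<n$, it follows that

$$0\le\langle\nu_k,x_n\rangle\le\langle\nu_k,x_{k+1}\rangle=0.$$

Thus $x_n-x_0+\sigma_ng=\sum_{k<n}\nu_k$ is orthogonal to both $x_n$ and $\bar x$. This gives $\|x_n\|^2\le\langle x_0,x_n\rangle$ and $\langle x_n,\bar x\rangle=\langle x_0,\bar x\rangle$. Therefore $\limsup\|x_n\|^2\le\langle x_0,\bar x\rangle=\|\bar x\|^2$, and $x_n\to\bar x$.

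Case 2: $K=L^\oplus$. For $t\ge0$, set $q(t)=P_{\overline L}(tg-x_0)$. By (1.3),

$$p(t):=x_0-tg+q(t)=P_K(x_0-tg).$$

Let $0\le s<t$. The vector $y=(s/t)q(t)$ satisfies

$$y-(sg-x_0)=\tfrac st\,p(t)+\big(1-\tfrac st\big)x_0\in K.$$

Lemma 3.2 gives $y-q(s)\in\overline L$, and hence $q(t)-q(s)\in\overline L$. The vectors $q(s)$ and $q(t)-q(s)$ lie in $K^\oplus$, and their sum is orthogonal to $p(t)$. So each of them is orthogonal to $p(t)$, and (1.3) yields

$$(3.1)\qquad p(t)=P_K\big(p(s)-(t-s)g\big).$$

Consequently $x_n=p(\sigma_n)$, which minimizes $\frac12\|x-x_0\|^2+\sigma_n\langle g,x\rangle$ over $K$. Hence $\|x_n-x_0\|\le d(x_0,K\cap g^\perp)$. Together with weak convergence, this gives $x_n\to\bar x=P_{K\cap g^\perp}x_0$. $\square$

For monotone functions of one variable, (3.1) is known from the theory of sticky particles; see Natile and Savaré [14]. The sign condition in the first example below is the one that appears in Isac and Németh's work on isotone projections [11].

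**Example 3.4.** The following are Markov cones.

(i) *The finite nonnegative combinations of a family $(n_i)$ with $\langle n_i,n_l\rangle\le0$ for $i\ne l$.* Obtain $h$ by taking the minimum of corresponding coefficients.

(ii) *The cone $\{T^*\phi:\phi\ge0\text{ is Lipschitz with compact support in }\Omega\}$ in $L^2(\Omega)$,* where $\Omega\subseteq\mathbb R^d$ is open, $T$ is a scalar differential operator of order at most one with smooth coefficients, and $T^*$ is its formal adjoint. Take $h=T^*(\phi\wedge\psi)$. The product of $T^*(\phi-\psi)^+$ and $T^*(\phi-\psi)^-$ vanishes almost everywhere.

(iii) *The nonnegative functions in $H^s(\mathbb R^d)$ for $0\le s\le1$,* with the norm $\|u\|=\|(1-\Delta)^{s/2}u\|_{L^2}$. It suffices to check that $\||u|\|\le\|u\|$, which is equivalent to $\langle u^+,u^-\rangle\le0$. For $s\in\{0,1\}$ there is equality. For $0<s<1$, use the positivity of the heat kernel in

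$$\|u\|^2=c_s\int_0^\infty\Big(\|u\|_{L^2}^2-e^{-t}\langle e^{t\Delta}u,u\rangle_{L^2}\Big)\frac{dt}{t^{1+s}}.$$

## 4. THE THRESHOLD FOR SEQUENCES AND MEASURES

We shall verify (2.4) by means of a classical inequality.

**Fact 4.1** (Chebyshev's inequality)**.** *Let $u,v,w$ be square integrable for a measure on a subset of $\mathbb R$. If $u>0$, and $v/u$ and $w/u$ are monotone in the same direction, then*

$$\int u^2\int vw\ge\int uv\int uw.$$

Let $B$ be the backward shift on $\ell_2$, so that $(Bx)(i)=x(i+1)$. For real $r\ge0$, the binomial series defines a bounded operator $(I-B)^r$. The cones of *$r$-monotone* and of *completely monotone* sequences are

$$K_r=\{x\in\ell_2:(I-B)^rx\ge0\}\qquad\text{and}\qquad K_\infty=\bigcap_{m\in\mathbb N}K_m.$$

Thus $K_0$, $K_1$, and $K_2$ consist of the nonnegative, the nonincreasing, and the convex sequences in $\ell_2$.

**Theorem 4.2.** *If $0\le r\le1$, then $K_r$ is the dual of a Markov cone, and hence is not a Hundal cone. If $1<r\le\infty$, then $K_r$ has a strict Hundal functional.*

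*Proof.* Case 1: $0\le r\le1$. The cone $K_r$ is dual to the cone generated by the rows $n_i$ of $(I-B)^r$. The number $\langle n_i,n_l\rangle$ is the Fourier coefficient of index $i-l$ of

$$|1-e^{\mathrm it}|^{2r}=2^r(1-\cos t)^r=2^r\Big(1-\sum_{k\ge1}\beta_k\cos^kt\Big),$$

where $\beta_k\ge0$ and $\sum\beta_k\le1$. Since $\cos^kt$ has nonnegative Fourier coefficients, Example 3.4(i) applies.

Case 2: $1<r<\infty$. Write $(1-z)^{-r}=\sum_{k\ge0}a_kz^k$ and put $a_k=0$ for $k<0$. Then $a_k/a_{k-1}=1+(r-1)/k$ for $k\ge1$, and $a_k\asymp(k+1)^{r-1}$. Define

$$u_j(i)=a_{j-i},\qquad w_j=u_j/\|u_j\|,\qquad\theta_j=\langle w_j,w_{j+1}\rangle.$$

The sequence $(I-B)^ru_j$ is the $j$th unit vector.

Claim 1: Each $x\in K_r$ is the norm convergent sum $\sum_l\mu(l)u_l$, where $\mu=(I-B)^rx$.

For $0<\rho<1$, the function $(1-z)^r(1-\rho z)^{-r}$ is bounded by $2^r$ on the unit circle, and it tends to $1$ almost everywhere as $\rho\uparrow1$. Its coefficient sequence therefore tends to $(1,0,0,\dots)$ in $\ell_2$. Hence

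$$\sum_{k\ge0}\rho^ka_k\mu(i+k)=\big((I-\rho B)^{-r}(I-B)^rx\big)(i)\to x(i).$$

Monotone convergence gives the formula coordinatewise, and dominated convergence gives it in norm.

Let $F_j=\{x\in K_r:\mu(l)=0\text{ for }l<j\}$. These are decreasing exposed faces with intersection $\{0\}$, and $w_j\in F_j$.

Claim 2: (2.4) holds with $\delta_j=0$.

For $l\ge j$, the ratio $u_l(i)/u_j(i)$ is nondecreasing in $i\in\{0,\dots,j\}$, because $a_{k+1}/a_k$ is nonincreasing in $k$. Apply Fact 4.1 on this set and add the nonnegative terms with $i>j$. We obtain

$$\|u_j\|^2\langle u_{j+1},u_l\rangle\ge\langle u_j,u_{j+1}\rangle\langle u_j,u_l\rangle,$$

that is, $\langle w_{j+1}-\theta_jw_j,u_l\rangle\ge0$. Now use Claim 1.

Claim 3: $\sum_j(1-\theta_j)<+\infty$.

We have $\|u_j\|^2\asymp j^{2r-1}$ and $a_k-a_{k-1}=O(k^{r-2})$. Since $1-\theta_j^2$ is the squared distance from $w_{j+1}$ to $\mathbb Ru_j$,

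$$(4.1)\qquad1-\theta_j\le1-\theta_j^2\le\frac{\|u_{j+1}-u_j\|^2}{\|u_{j+1}\|^2}=O\big(j^{1-2r}+j^{-2}\log j\big).$$

This is summable because $r>1$.

Finally, $0\le w_j(i)\le w_j(0)\asymp j^{-1/2}$, so $w_j\rightharpoonup0$. By Claim 1, a nonzero $x\in K_r$ is nonnegative and has $x(0)>0$. Hence

$$(4.2)\qquad\liminf_j\sqrt j\,\langle x,w_j\rangle>0,$$

and Theorem 2.8(ii) applies.

Case 3: $r=\infty$. By Hausdorff's theorem [16, Chapter III], $K_\infty$ consists of the sequences in $\ell_2$ of the form $x(i)=\int\lambda^i\,d\mu(\lambda)$, with $\mu$ a finite positive measure on $[0,1[$. For $g\in\ell_2$, Fubini's theorem gives

$$\langle g,x\rangle=\int\sum_ig(i)\lambda^i\,d\mu(\lambda).$$

Put $\xi_j=\log(j+1)$ and $\lambda_j=\tanh\xi_j$. Since $\sum(1-\lambda_j)<+\infty$, there is a Blaschke product with real coefficients whose zeros are exactly the $\lambda_l$ with $l\ge j$ [15, Theorem 15.21]. The coefficient sequence of its square lies in $\ell_2$. It exposes the face $F_j$ on which $\mu$ is concentrated on $\{\lambda_l:l\ge j\}$. These faces decrease to $\{0\}$.

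The unit vectors $w_j(i)=\lambda_j^i/\cosh\xi_j$ lie in $F_j$, converge weakly to $0$, and satisfy

$$\langle w_j,w_l\rangle=1/\cosh(\xi_j-\xi_l).$$

Thus $\theta_j=\langle w_j,w_{j+1}\rangle=1-O(j^{-2})$, and $\langle w_{j+1}-\theta_jw_j,w_l\rangle\ge0$ for $l\ge j$. For nonzero $x\in K_\infty$, we have $\langle x,w_j\rangle\ge x(0)/(j+1)>0$. Again Theorem 2.8(ii) applies. $\square$

For convex sequences, the inductive choice of the functional can be avoided. The hyperplane below expresses equality in Jensen's inequality for the geometric distribution with mean $1$.

**Theorem 4.3** (an explicit example)**.** *The functional*

$$\langle g,x\rangle=\sum_{i\in\mathbb N}2^{-i}x(i)-2x(1)$$

*is a strict Hundal functional for the cone $K_2$ of convex sequences. Thus, from every nonzero $x_0\in K_2$, the alternating projections between $K_2$ and $g^\perp$ converge weakly to $0$ but not in norm. The same is true of (1.1) for all bounded nonsummable parameters.*

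*Proof.* We keep the notation of Case 2 above, so $u_j(i)=(j+1-i)_+$, and we define $v_j$ by (2.5). Collecting coefficients shows that

$$\langle g,x\rangle=\sum_{l\in\mathbb N}2^{-l}\big(x(l)-2x(l+1)+x(l+2)\big).$$

Hence $g\in K_2^\oplus$, $K_2\cap g^\perp=\{0\}$, and $\langle g,u_l\rangle=2^{-l}$.

The vector $v_{j+1}-v_j$ is orthogonal to $u_j$. By (4.1), its squared norm is at most $(j+2)/\sum_{k=1}^{j+2}k^2\le3/(j+2)^2$. For $l<j$, we have $\|u_j-u_l\|\le(j-l)\sqrt{j+1}$, and so

$$|\langle v_{j+1}-v_j,u_l\rangle|\le\frac{2(j-l)}{\sqrt{j+2}}\le t_j2^{-l},\qquad\text{where}\quad t_j=\frac{2^{j+1}}{\sqrt{j+2}}.$$

For $l\ge j$, the inner product is nonnegative by Claim 2. In view of Claim 1, (2.2) holds with $\eta_j=0$. Moreover, $t_j\langle g,v_j\rangle\le t_j2^{-j}/\|u_j\|=O(j^{-2})$. Thus $(v_j)$ is a test sequence with $R_j\le C/j$ for $j\ge1$.

Suppose a run converges in norm. Fix $\varepsilon>0$ and take $M=\varepsilon\sqrt j$ in (2.3). For large $j$,

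$$\sqrt j\,\langle x_0,v_j\rangle\le2C\varepsilon+\frac3\varepsilon\int_{2t_j/3}^\infty e.$$

The integral tends to $0$, and $\varepsilon$ is arbitrary. By (4.2), $x_0=0$. $\square$

Let $H^s_+$ be the cone of nonnegative distributions in $H^s(\mathbb R^d)$, where $d\ge1$ and the norm is $\|(1-\Delta)^{s/2}u\|_{L^2}$. The case $s=0$ of the next result is due to Bauschke and Borwein.

**Theorem 4.4.** *If $-1\le s\le1$, then $H^s_+$ is not a Hundal cone. If $s<-1$, then it has a strict Hundal functional.*

*Proof.* For $0\le s\le1$, the nonnegative test functions are dense in $H^s_+$. The isometry $(1-\Delta)^s:H^s\to H^{-s}$ therefore maps $(H^s_+)^\oplus$ onto $H^{-s}_+$. Example 3.4(iii) and Theorem 3.3 give the first assertion.

Now let $s=-r<-1$, and write points of $\mathbb R^d$ as $(\tau,y)\in\mathbb R\times\mathbb R^{d-1}$. Let $u_\xi$ be the measure $e^{-|y|^2/4}dy$ on the plane $\tau=\xi$; it is a point mass if $d=1$. These measures are translates of one element of $H^{-r}_+$, and they converge weakly to $0$ as $\xi\to+\infty$.

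The formula $(1-\Delta)^{-r}=\Gamma(r)^{-1}\int_0^\infty e^{-t}t^{r-1}e^{t\Delta}dt$ gives, for $\mu\in H^{-r}_+$,

$$\langle u_\xi,\mu\rangle=c\int V(\tau-\xi,y)\,d\mu,\qquad V(\tau,y)=\int_0^\infty e^{-\tau^2/(4t)}e^{-|y|^2/(4+4t)}\,d\pi(t).$$

Here $c>0$, and $\pi$ is the probability measure proportional to $e^{-t}t^{r-3/2}(1+t)^{-(d-1)/2}dt$. To justify the pairing, truncate the integral in $t$, which gives a Schwartz function. Then use dominated convergence on the Fourier side and monotone convergence with respect to $\mu$.

Both exponentials in $V$ are nondecreasing in $t$, so Fact 4.1 gives $V(h,y)\ge V(h,0)V(0,y)$. Since $V$ decreases in $|\tau|$, considering $\tau\le h$ and $\tau\ge h$ separately yields

$$(4.3)\qquad(\forall\tau\ge0)(\forall h\ge0)\quad V(\tau-h,y)\ge V(h,0)V(\tau,y).$$

Choose $1<\beta<\min\{2,2r-1\}$. The inequality $1-e^{-a}\le a^{\beta/2}$ shows that $1-V(h,0)=O(h^\beta)$.

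Put $\xi_j=\log(j+1)$, $w_j=u_{\xi_j}$, and $\theta_j=V(\xi_{j+1}-\xi_j,0)$. Then $\sum(1-\theta_j)<+\infty$. Let $F_j$ consist of the elements of $H^{-r}_+$ supported in $\{\tau\ge\xi_j\}$. This face is exposed by integration against a nonnegative Schwartz function that vanishes exactly on that half-space. By (4.3), condition (2.4) holds with $\delta_j=0$.

Finally, restricting the integral to $t\in[\xi,\xi+1]$ shows that $V(\tau-\xi,y)\ge e^{-2\xi}$ for large $\xi$, uniformly on bounded sets. Hence $\liminf j^2\langle\mu,w_j\rangle>0$ for every nonzero $\mu\in H^{-r}_+$, and Theorem 2.8(ii) applies. $\square$

## 5. CONES DEFINED BY DIFFERENTIAL INEQUALITIES

In this section, $X=L^2(\Omega)$ for a nonempty open set $\Omega\subseteq\mathbb R^d$. The test sequences now concentrate at the boundary. We begin with convexity, where the argument is shortest.

**Theorem 5.1.** *If $\Omega$ is bounded and convex, then the cone $K$ of convex functions in $L^2(\Omega)$ is a Hundal cone.*

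*Proof.* Place the origin at the barycenter of $\Omega$, and let $p$ be the gauge of $\Omega$. Put $\lambda_j=1/(j+2)$ and $\Omega_j=(1-\lambda_j)\Omega$. For $x\in K$, Jensen's inequality gives

$$\int_{\Omega_j}\big(x(y)-x(y/2)\big)\,dy\ge\frac12\int_{\Omega_j}\big(x(y)-x(0)\big)\,dy\ge0.$$

The left side is a continuous linear functional on $L^2(\Omega)$. It vanishes at $x\in K$ exactly when $x$ is affine on $\Omega_j$. Let $F_j$ be the face it exposes.

Set $u_j=(p-1+\lambda_j)_+\in F_j$, $w_j=u_j/\|u_j\|$, $\theta_j=\langle w_j,w_{j+1}\rangle$, and $z_j=w_{j+1}-\theta_jw_j$. These functions are supported in a set of measure $O(1/j)$, so $w_j\rightharpoonup0$. Since $\|u_j\|^2\asymp j^{-3}$ and $|u_j-u_{j+1}|=O(j^{-2})$,

$$\|z_j\|^2=1-\theta_j^2\le\frac{\|u_j-u_{j+1}\|^2}{\|u_{j+1}\|^2}=O(j^{-2}),\qquad\|z_j\|_{L^1}=O(j^{-3/2}).$$

Let $x\in F_j$, and let $a$ be the affine function that agrees with $x$ on $\Omega_j$. Since $\Omega_j\supseteq\frac12\Omega$, we have $\|a\|_{L^\infty}\le C\|x\|$ with $C$ independent of $j$.

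Along each ray from the origin, both $(x-a)/u_j$ and $u_{j+1}/u_j$ are nondecreasing in $p\in\,]1-\lambda_j,1[$. Apply Fact 4.1 on each ray, with the measure $p^{d-1}dp$. Because $u_j$ and $u_{j+1}$ depend only on $p$, integration over the rays gives $\langle z_j,x-a\rangle\ge0$. Therefore

$$\langle z_j,x\rangle\ge\langle z_j,a\rangle\ge-O(j^{-3/2})\|x\|,$$

and Theorem 2.8(i) applies. $\square$

Now let $T=\sum_{|\beta|\le m}c_\beta\partial^\beta$, with real coefficients $c_\beta\in C^\infty(\mathbb R^d)$. Consider the closed convex cone

$$K_T=\{x\in L^2(\Omega):Tx\ge0\text{ in the sense of distributions on }\Omega\}.$$

A boundary point is *smooth and noncharacteristic* if, near it, $\Omega$ is the region on one side of a $C^\infty$ hypersurface, and $\sum_{|\beta|=m}c_\beta\nu^\beta\ne0$ at that point, where $\nu$ is the normal.

**Theorem 5.2.**

(i) *If $m\le1$, then $K_T$ is the dual of a Markov cone, and hence is not a Hundal cone.*

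(ii) *If $m\ge2$ and $\Omega$ has a smooth noncharacteristic boundary point, then $K_T$ is a Hundal cone.*

*In particular, if $\Omega$ is bounded with smooth boundary and $T\ne0$ has constant coefficients, then $K_T$ is a Hundal cone if and only if $T$ has order at least two.*

*Proof.* (i): By mollification, $K_T$ is the dual of the cone in Example 3.4(ii).

(ii): After a rigid motion, $\Omega$ is locally the region above a graph. Subtracting the graph function gives volume preserving coordinates $(\rho,y)\in\mathbb R\times\mathbb R^{d-1}$. In a box $\{|\rho|<2b,\ |y|<2b\}$ with small $b\in\,]0,1]$, the domain is then $\{\rho>0\}$.

Multiplying $T$ by a nowhere vanishing smooth function replaces $K_T$ by $\pm K_T$. We may therefore assume that, in the box, $T$ is $(-\partial_\rho)^m$ plus terms with fewer than $m$ derivatives in $\rho$. Then

$$(5.1)\qquad T^*=\partial_\rho^m+\sum_{i<m,\ i+|\beta|\le m}b_{i,\beta}\,\partial_\rho^i\partial_y^\beta,$$

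with bounded coefficients.

Let $q(y)=1-|y|^2/b^2$, with $q=1$ if $d=1$. For $0<\lambda<b/2$, define on the part of the box where $\rho>0$

$$\tau_\lambda=\lambda q(y)-\rho,\qquad u_\lambda=\lambda^{1/2-m}(\tau_\lambda)_+^{m-1},\qquad\omega_\lambda=\lambda^{1/2-m}(\tau_\lambda)_+^m.$$

Extend $u_\lambda$ and $\omega_\lambda$ to $\Omega$ by zero. They are supported in the cap $C_\lambda=\{0<\rho\le\lambda q(y)\}$, which is closed in $\Omega$ and has measure $O(\lambda)$. Rescaling $\rho$ shows that $\|u_\lambda\|$ is a positive constant. Since $m\ge2$, both functions are locally Lipschitz in $\lambda$, and

$$(5.2)\qquad\|\partial_\lambda u_\lambda\|=O(1/\lambda),\qquad\|\omega_\lambda\|=O(\lambda),\qquad\|\partial_\lambda\omega_\lambda\|=O(1).$$

Claim 1: There is $\kappa>0$ such that $u_\lambda+\kappa\omega_\lambda\in K_T$ for all small $\lambda$.

Let $G(\tau)=\tau_+^{m-1}+\kappa\tau_+^m$. The chain rule for distributions gives

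$$T\big(G(\tau_\lambda)\big)=\sum_{k=0}^md_k\,G^{(k)}(\tau_\lambda),$$

where the smooth functions $d_k$ are bounded independently of $\lambda$ and $\kappa$, and $d_m=1+O(\lambda)$. The distribution $G^{(m)}(\tau_\lambda)$ is a positive measure on $\{\tau_\lambda=0\}$ plus the constant $\kappa\,m!$ on the cap. For $k<m$, the function $G^{(k)}(\tau_\lambda)$ vanishes off the cap and is at most $m!(1+\kappa\lambda)$ on it. Taking first $\kappa$ large and then $\lambda\le1/\kappa$ small proves Claim 1.

For all sufficiently large integers $j$, put

$$w_j=u_{1/j}+\kappa\omega_{1/j},\qquad\theta_j=\frac{\langle u_{1/j},u_{1/(j+1)}\rangle}{\|u_{1/j}\|^2},\qquad z_j=u_{1/(j+1)}-\theta_ju_{1/j}.$$

Then $w_j$ converges to $0$ weakly but not in norm. The constancy of $\|u_\lambda\|$ and (5.2) give $0<\theta_j\le1$ and

$$(5.3)\qquad1-\theta_j=O(j^{-2}),\qquad\|w_{j+1}-\theta_jw_j-z_j\|=O(j^{-2}).$$

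Let $F_j$ consist of those $x\in K_T$ for which the measure $Tx$ is concentrated on $C_{1/j}$. These sets decrease, and $w_j\in F_j$. To see that $F_j$ is exposed, take countably many nonnegative test functions $\varphi_k$ supported in $\Omega\smallsetminus C_{1/j}$ whose positivity sets cover that set. A convergent sum of positive multiples of the $T^*\varphi_k$ exposes $F_j$.

It remains to prove (2.4). We approximate $z_j$ by the image under $T^*$ of a function that is nonnegative on the cap. Define

$$\Psi(\rho,a)=\frac1{(m-1)!}\int_0^\infty(\rho-s)_+^{m-1}(a-s)_+^{m-1}\,ds,$$

$$\Phi_\lambda(\rho,y)=\lambda^{1/2-m}\Psi(\rho,\lambda q(y)),\qquad\phi_j=\Phi_{1/(j+1)}-\theta_j\Phi_{1/j}.$$

The function $\Psi$ belongs to $W^{m,\infty}_{\rm loc}(\mathbb R^2)$ and vanishes unless both arguments are positive. For $\rho>0$, we have $\partial_\rho^m\Psi=(a-\rho)_+^{m-1}$, and hence $\partial_\rho^m\phi_j=z_j$.

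Claim 2: $\phi_j\ge0$ on $C_{1/j}$.

Fix $y$ with $a=q(y)/j>0$, and let $0<\rho\le a$. On $]0,a[$, the ratios of $(\rho-s)_+^{m-1}$ and of $u_{1/(j+1)}(s,y)$ to $u_{1/j}(s,y)$ are nonincreasing in $s$. By scaling, the quotient

$$\int_0^au_{1/j}u_{1/(j+1)}\,ds\Big/\int_0^au_{1/j}^2\,ds$$

does not depend on $y$, so it equals $\theta_j$. Fact 4.1 now gives

$$(m-1)!\,\phi_j(\rho,y)=\int_0^a(\rho-s)_+^{m-1}z_j(s,y)\,ds\ge0.$$

Claim 3: If $i<m$ and $i+|\beta|\le m$, then $\partial_\rho^i\partial_y^\beta\phi_j=O(j^{-3/2})$ uniformly for $0<\rho<b$.

For $l\le m-i$, put $\psi_{i,l}=\partial_\rho^i\partial_a^l\Psi$. This function vanishes for $a<0$. If $a>0$ and $l<m$, it is a constant multiple of

$$\int_0^a(\rho-s)_+^{m-1-i}(a-s)^{m-1-l}\,ds,$$

where $t_+^0$ is $1$ for $t>0$ and $0$ otherwise. If $a>0$ and $l=m$, then $i=0$ and $\psi_{0,m}=(\rho-a)_+^{m-1}$. In all cases, $\psi_{i,l}$ is locally Lipschitz in $a>0$, and

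$$|\psi_{i,l}|+|a\,\partial_a\psi_{i,l}|\le Ca^{m-l}\qquad(0<\rho\le1,\ 0<a\le1).$$

Now $\partial_\rho^i\partial_y^\beta\Phi_\lambda$ is a sum of the terms $\lambda^{1/2-m+l}\psi_{i,l}(\rho,\lambda q(y))$ with $l\le|\beta|$, multiplied by fixed polynomials in $y$. It is therefore $O(\lambda^{1/2})$, and its derivative in $\lambda$ is $O(\lambda^{-1/2})$. Since $1/j-1/(j+1)$ and $1-\theta_j$ are $O(j^{-2})$, Claim 3 follows.

Choose a smooth function $\chi(\rho)$ equal to $1$ for $\rho\le b/2$ and to $0$ for $\rho\ge3b/4$. By (5.1) and Claim 3,

$$(5.4)\qquad\|T^*(\chi\phi_j)-z_j\|=O(j^{-3/2}).$$

Claim 4: $\langle T^*(\chi\phi_j),x\rangle\ge0$ for every $x\in F_j$.

Let $\zeta\ge0$ be smooth, equal to $0$ on $]-\infty,1]$ and to $1$ on $[2,+\infty[$. The function $f_\varepsilon=\zeta(\rho/\varepsilon)\chi\phi_j$ belongs to $W^{m,\infty}$ and has compact support in $\Omega$. Mollification and Claim 2 give

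$$\langle T^*f_\varepsilon,x\rangle=\int_{C_{1/j}}f_\varepsilon\,d(Tx)\ge0.$$

Since $\chi\phi_j$ belongs to $W^{m,\infty}$ and vanishes for $\rho\le0$, its derivatives of order $k\le m$ are $O(\rho^{m-k})$. Hence $f_\varepsilon$ stays bounded in $W^{m,\infty}$ as $\varepsilon\downarrow0$, and it agrees with $\chi\phi_j$ for $\rho\ge2\varepsilon$. Thus $T^*f_\varepsilon\to T^*(\chi\phi_j)$ in $L^2$, and Claim 4 holds.

By (5.3), (5.4), and Claim 4, condition (2.4) holds with $\delta_j=O(j^{-3/2})$. After a shift of the index, Theorem 2.8(i) proves (ii).

For the last assertion, note that every direction is normal to the boundary of a smooth bounded domain at some point. A nonzero homogeneous polynomial cannot vanish in all directions, so a noncharacteristic boundary point exists. $\square$

**Remark 5.3.** On a smooth bounded domain, Theorem 5.2 covers the subharmonic functions, the subsolutions of the heat and wave equations, and the functions with a nonnegative mixed derivative $\partial_1\partial_2x$. Each of these cones carries a linear minimization problem for which every bounded nonsummable parameter sequence yields, from some starting point, a proximal point iteration that converges weakly but not in norm. We have not decided whether $H^s_+$ is a Hundal cone when $s>1$.
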